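# A Short Proof of the Risk Bounds for Infinitely Divisible Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the covering-number risk bound of Zhang and Tao (2011a, Theorem 4.2) for Lipschitz classes and samples from an infinitely divisible (ID) distribution on Euclidean space with no Gaussian component. An elementary inequality for the hyperbolic cosine replaces the covariance representation and the martingale argument, and the Cauchy–Schwarz inequality handles the random covering number. The proof doubles the exponent, replaces the prefactor by its square root, and needs no condition on the range of the functions. We also deduce the companion bound for Lévy measures of bounded support, correcting its dependence on the Lipschitz constant.

## 1 Introduction

A law is infinitely divisible (ID) when it has a convolution root of every order, as the Poisson and Gamma laws do. Such a law is described by a drift, a Gaussian component and a measure of jumps. This paper concerns the way the jumps control the error of learning from ID samples.

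Let $\mathbf z,\mathbf z_1,\mathbf z_2,\dots$ be independent vectors in $\mathbb R^K$ with a common ID law $P$, and write $\mathbf Z_1^N=(\mathbf z_1,\dots,\mathbf z_N)$. Let $\mathcal F$ be a nonempty class of integrable loss functions. The expected and empirical risks of $f\in\mathcal F$ are

$$\mathrm Ef=\int f\,dP,\qquad \mathrm E_Nf=\frac1N\sum_{n=1}^N f(\mathbf z_n).$$

A risk bound is a tail estimate for

$$\Delta_N:=\sup_{f\in\mathcal F}|\mathrm E_Nf-\mathrm Ef|.$$

The classical method is to symmetrize and then reduce the class to a finite set, conditionally on the sample (Vapnik and Chervonenkis, 1971; Pollard, 1984; van der Vaart and Wellner, 1996). Houdré (2002) bounded the deviations of one Lipschitz function of an ID vector in terms of its jumps. Zhang and Tao (2011a) stated the corresponding bound for a Lipschitz class, with an expected covering number as prefactor. They also considered the annealed VC entropy (2011b) and samples from Lévy processes (2013).

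The only earlier argument we know for the covering-number bound is the original one. It starts from the covariance representation of Houdré, Pérez-Abreu and Surgailis (1998). It then passes through a martingale decomposition, a differential inequality and a Legendre transform, before symmetrizing and covering. It also leaves a gap: after its display (40), an inequality for a fixed function is applied to the centers of a cover that depends on the sample.

Our proof has two steps.

- A convexity inequality, applied one jump at a time, bounds $\mathrm E\cosh(s\|\mathbf z_1-\mathbf z_2\|)$. Nothing else about the ID law is needed.
- After symmetrization, the distances between paired sample points control all the centers at once, however they depend on the sample. Cauchy–Schwarz then separates these distances from the number of centers.

Both steps have precedents. The use of the hyperbolic cosine of a norm comes from Pinelis and Sakhanenko (1985) and Pinelis (1994), and Lemma 3.1 is a symmetric Poisson version of their estimate. Kontorovich (2013) bounded symmetrized Lipschitz increments by the hyperbolic cosine of the distance between independent copies. Houdré and Reynaud-Bouret (2006, Theorem 2) used the distance to an independent copy for ID vectors. Dividing by the size of a cover before integrating is in the spirit of the exchangeable priors of Catoni (2007). Our contribution is to combine these ideas into a direct proof, which assumes none of the results just mentioned.

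Section 2 recalls the background on ID laws. Sections 3 and 4 state the deviation inequality and the risk bounds, and Section 5 treats convergence. The proofs are in Section 6, where Sections 6.1–6.3 contain the whole proof of the main theorem. Section 7 concludes.

## 2 Infinitely Divisible Distributions

Throughout, $\langle\cdot,\cdot\rangle$ is the Euclidean inner product and $\|\cdot\|$ is its norm. Zhang and Tao speak only of "a norm", but their bound fails if the norm is arbitrary (Proposition 4.3).

**Definition 2.1** *A Lévy measure is a Borel measure $\nu$ on $\mathbb R^K\setminus\{0\}$ for which $\min\{1,\|\mathbf u\|^2\}$ is integrable.*

**Theorem 2.2** *(Lévy–Khintchine; Sato, 1999, Theorem 8.1) The ID laws are exactly those with a characteristic function of the form*

$$\phi(\theta)=\exp\Big\{i\langle\mathbf a,\theta\rangle-\tfrac12\langle\theta,\Sigma\theta\rangle+\int\big(e^{i\langle\theta,\mathbf u\rangle}-1-i\langle\theta,\mathbf u\rangle\mathbf 1_{\|\mathbf u\|\le1}\big)\nu(d\mathbf u)\Big\},$$

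*with $\mathbf a\in\mathbb R^K$, $\Sigma$ positive semidefinite and $\nu$ a Lévy measure.*

From now on $P$ has the triplet $(\mathbf a,\mathbf 0,\nu)$. We exclude $\nu=0$, for which $\Delta_N=0$. If $\mathbf z'$ is an independent copy of $\mathbf z$, then

$$\mathrm Ee^{i\langle\theta,\mathbf z-\mathbf z'\rangle}=|\phi(\theta)|^2=\exp\Big\{2\int(\cos\langle\theta,\mathbf u\rangle-1)\,\nu(d\mathbf u)\Big\}.\tag{1}$$

## 3 Deviation Inequality

For $s\ge0$, put

$$\psi(s):=\int\big(\cosh(s\|\mathbf u\|)-1\big)\,\nu(d\mathbf u)\in[0,\infty].$$

**Lemma 3.1** *For every $s\ge0$, we have $\mathrm E\cosh(s\|\mathbf z-\mathbf z'\|)\le e^{2\psi(s)}$.*

**Definition 3.2** *For $r>0$, the covering number $\mathcal N_r=\mathcal N(\mathcal F,r,L_1(\mathbf Z_1^{2N}))$ is the least size of a set $\Lambda$ of functions such that each $f\in\mathcal F$ has some $h\in\Lambda$ with*

$$\frac1{2N}\sum_{n=1}^{2N}|f(\mathbf z_n)-h(\mathbf z_n)|\le r.$$

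Requiring $\Lambda\subseteq\mathcal F$ or a strict inequality can only increase $\mathcal N_r$, so our results hold under those conventions too. As usual, $\mathcal N_r$ is taken to be measurable; otherwise any measurable majorant may replace it. Our classes are equicontinuous, so the suprema below reduce to countable ones.

**Theorem 3.3** *If every $f\in\mathcal F$ is $\lambda$-Lipschitz, then for all $r,t,\xi>0$,*

$$\Pr\{\Delta_N>\xi\}\le\sqrt{2\,\mathrm E\mathcal N_r}\;\exp\Big\{N\psi(\lambda t)-Nt\Big(\frac\xi2-r\Big)\Big\}.\tag{2}$$

Each risk bound below comes from a choice of $t$ in (2).

## 4 Risk Bounds for Infinitely Divisible Distributions

Fix $\lambda>0$ and suppose that $M:=\sup\{t\ge0:\mathrm Ee^{t\|\mathbf z\|}<\infty\}$ is positive. Define

$$\tau(t):=N\int\lambda\|\mathbf u\|\big(e^{t\lambda\|\mathbf u\|}-1\big)\,\nu(d\mathbf u),\qquad 0\le t<M/\lambda.$$

The moment $\mathrm Ee^{t\|\mathbf z\|}$ is finite exactly when $\int_{\|\mathbf u\|>1}e^{t\|\mathbf u\|}\nu(d\mathbf u)$ is finite (Sato, 1999, Theorem 25.3). Hence $\tau$ is finite, continuous and strictly increasing from $\tau(0)=0$, and has an inverse $\tau^{-1}$. The main theorem is the following.

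**Theorem 4.1** *Let $\mathcal F$ consist of $\lambda$-Lipschitz functions, and let $M>0$. If $0<N\xi/8<\tau((M/\lambda)^-)$, then*

$$\begin{aligned}\Pr\{\Delta_N>\xi\}&\le\sqrt{2\,\mathrm E\mathcal N_{\xi/8}}\;\exp\Big\{-2\int_0^{N\xi/8}\tau^{-1}(s)\,ds\Big\}\\&\le2\,\mathrm E\mathcal N_{\xi/8}\;\exp\Big\{-\int_0^{N\xi/8}\tau^{-1}(s)\,ds\Big\}.\end{aligned}\tag{3}$$

The last bound is Theorem 4.2 of Zhang and Tao (2011a). They assume in addition that the functions take values in $[A,B]$ and that $N\xi^2\ge32\max\{A^2,B^2\}$.

For bounded jumps the exponent can be made explicit. Write $\Gamma(x)=x-(1+x)\ln(1+x)$.

**Theorem 4.2** *Let $\mathcal F$ consist of $\lambda$-Lipschitz functions. Suppose that $R=\inf\{\rho>0:\nu(\|\mathbf u\|>\rho)=0\}$ is finite, and put $V=\int\|\mathbf u\|^2\nu(d\mathbf u)$. For all $\xi>0$ and $v\ge\lambda^2V/9$,*

$$\Pr\{\Delta_N>\xi\}\le\sqrt{2\,\mathrm E\mathcal N_{\xi/8}}\;\exp\Big\{\frac{Nv}{\lambda^2R^2}\,\Gamma\Big(\frac{\xi\lambda R}{8v}\Big)\Big\}.\tag{4}$$

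Theorem 4.3 of Zhang and Tao (2011a) has $v=V$ and the larger prefactor $2\,\mathrm E\mathcal N_{\xi/8}$. Thus (4) proves it as printed when $\lambda\le3$. The last line of their display (35) drops a factor $\lambda^2$. Restoring that factor gives $v=\lambda^2V$, which (4) allows for every $\lambda$.

Neither this correction nor the restriction on the norm can simply be omitted.

**Proposition 4.3** *In Zhang and Tao (2011a):*

*(i) Theorem 4.3 is false as printed for sufficiently large $\lambda$.*

*(ii) Theorem 4.2 is false for sufficiently large $K$ if $\|\cdot\|$ is read as the $\ell_1$ norm.*

## 5 Asymptotic Convergence

Comparing power series gives

$$\cosh(by)-1\le b^2(\cosh y-1),\qquad 0\le b\le1.\tag{5}$$

If $M>0$, fix $s_0\in(0,M)$ and put $c=\psi(s_0)/s_0^2<\infty$. By (5), $\psi(s)\le cs^2$ on $[0,s_0]$.

**Theorem 5.1** *Let $\mathcal F$ consist of $\lambda$-Lipschitz functions. Given $r>0$ and $0<\eta<1$, put $L=\ln(\sqrt{2\,\mathrm E\mathcal N_r}/\eta)$. If $L\le Ncs_0^2$, then with probability at least $1-\eta$,*

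$$\Delta_N\le2r+4\lambda\sqrt{cL/N}.$$

**Proof.** In (2), let $\xi$ be this right-hand side and let $\lambda t=\sqrt{L/(cN)}\le s_0$. The exponent is at most $L-2L=-L$. ■

Taking $r=\xi/8$ shows that $\Pr\{\Delta_N>\xi\}\to0$ for every $\xi>0$ with $\ln\mathrm E\mathcal N_{\xi/8}=o(N)$.

At a fixed confidence level the order $N^{-1/2}$ cannot be improved, by the central limit theorem for a single function of positive variance. In particular, the order $N^{-1/1.3}$ discussed by Zhang and Tao (2011a) does not hold in that sense. Its derivation requires $\xi>8V/(\lambda R)$, which prevents $\xi$ from tending to zero.

## 6 Proofs of Main Results

### 6.1 Proof of Lemma 3.1

Write $C(\mathbf x)=\cosh(s\|\mathbf x\|)$. The function $q\mapsto\cosh(s\sqrt q)$ is convex on $[0,\infty)$, because its power series has nonnegative coefficients. The two numbers $\|\mathbf x\pm\mathbf u\|^2$ lie between the two numbers $(\|\mathbf x\|\pm\|\mathbf u\|)^2$ and have the same sum. Therefore

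$$\begin{aligned}C(\mathbf x+\mathbf u)+C(\mathbf x-\mathbf u)&\le\cosh(s\|\mathbf x\|+s\|\mathbf u\|)+\cosh(s\|\mathbf x\|-s\|\mathbf u\|)\\&=2\,C(\mathbf x)\,C(\mathbf u).\end{aligned}$$

By induction, i.i.d. symmetric vectors $\mathbf u_j$ satisfy

$$\mathrm EC(\mathbf u_1+\dots+\mathbf u_k)\le\big(\mathrm EC(\mathbf u_1)\big)^k.\tag{6}$$

For small $\delta>0$, the mass $m=\nu(\|\mathbf u\|>\delta)$ is positive and finite. Obtain each $\mathbf u_j$ by drawing from $m^{-1}\nu|_{\{\|\mathbf u\|>\delta\}}$ and attaching an independent fair sign. Let $\kappa$ be an independent Poisson variable of mean $2m$, and set $\mathbf w_\delta=\mathbf u_1+\dots+\mathbf u_\kappa$. The identity $\mathrm Eb^\kappa=e^{2m(b-1)}$ and (6) give

$$\mathrm EC(\mathbf w_\delta)\le\exp\Big\{2\int_{\|\mathbf u\|>\delta}(C(\mathbf u)-1)\,\nu(d\mathbf u)\Big\}\le e^{2\psi(s)}.$$

By the same identity, the characteristic function of $\mathbf w_\delta$ is (1) with the integral restricted to $\|\mathbf u\|>\delta$. So $\mathbf w_\delta$ converges in law to $\mathbf z-\mathbf z'$ as $\delta\downarrow0$. Since $C$ is continuous and nonnegative,

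$$\mathrm EC(\mathbf z-\mathbf z')\le\liminf_{\delta\downarrow0}\mathrm EC(\mathbf w_\delta)\le e^{2\psi(s)}.\qquad■$$

### 6.2 Proof of Theorem 3.3

We may assume that $\mathrm E\mathcal N_r<\infty$. Write $\mathbf z_n'=\mathbf z_{N+n}$ and $D_nf=f(\mathbf z_n)-f(\mathbf z_n')$. Take independent fair signs $\epsilon_n$, independent of the sample, and set

$$S=\sup_{f\in\mathcal F}\Big|\sum_{n=1}^N\epsilon_nD_nf\Big|.$$

The conditional mean of $\sum_nD_nf$ given $\mathbf Z_1^N$ is $N(\mathrm E_Nf-\mathrm Ef)$. Exchanging $\mathbf z_n$ with $\mathbf z_n'$ reverses the sign of $D_nf$ and preserves the law of the sample. Jensen's inequality therefore gives the usual symmetrization bound

$$\mathrm Ee^{tN\Delta_N/2}\le\mathrm E\exp\Big\{\frac t2\sup_{f\in\mathcal F}\Big|\sum_nD_nf\Big|\Big\}=\mathrm Ee^{tS/2}.\tag{7}$$

Fix $\mathbf Z_1^{2N}$ and a cover $\Lambda$ of size $\mathcal N_r$. Put $d_n=\lambda\|\mathbf z_n-\mathbf z_n'\|$. For $h\in\Lambda$, let $h_n$ be the point of $[-d_n,d_n]$ nearest to $D_nh$. This interval contains $D_nf$ for every $f\in\mathcal F$. Hence, if $h$ covers $f$,

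$$\sum_n|D_nf-h_n|\le\sum_n|D_nf-D_nh|\le2Nr.$$

Thus $S\le2Nr+\max_{h\in\Lambda}|\sum_n\epsilon_nh_n|$. Using $e^{|x|}\le e^x+e^{-x}$ and averaging over the signs alone, we get

$$\mathrm E_\epsilon e^{tS}\le2e^{2Nrt}\sum_{h\in\Lambda}\prod_{n=1}^N\cosh(th_n)\le2e^{2Nrt}\,\mathcal N_r\prod_{n=1}^N\cosh(td_n).$$

Divide by $\mathcal N_r$ and then average over the sample. The $d_n$ are independent, so Lemma 3.1 yields

$$\mathrm E\big[e^{tS}/\mathcal N_r\big]\le2e^{2Nrt+2N\psi(\lambda t)}.$$

By Cauchy–Schwarz,

$$\mathrm Ee^{tS/2}\le\sqrt{\mathrm E\mathcal N_r\cdot\mathrm E\big[e^{tS}/\mathcal N_r\big]}\le\sqrt{2\,\mathrm E\mathcal N_r}\;e^{Nrt+N\psi(\lambda t)}.$$

Together with (7), Markov's inequality gives (2). ■

### 6.3 Proofs of Theorems 4.1 and 4.2

Take $r=\xi/8$, so that the exponent in (2) is $N\psi(\lambda t)-3tN\xi/8$.

**Proof of Theorem 4.1.** Let $t=\tau^{-1}(N\xi/8)$. For $y\ge0$ we have $\cosh y-1\le y\sinh y\le y(e^y-1)$. Hence $N\psi(\lambda t)\le t\tau(t)=tN\xi/8$. Since $\tau^{-1}\le t$ on $[0,N\xi/8]$, the exponent is at most

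$$-2t\,\frac{N\xi}8\le-2\int_0^{N\xi/8}\tau^{-1}(s)\,ds.$$

This is the first inequality in (3). The second holds because $\mathcal N_{\xi/8}\ge1$ and the integral is nonnegative. ■

**Proof of Theorem 4.2.** Put $x=\xi\lambda R/(8v)$, $y=\ln(1+x)$ and $t=y/(3\lambda R)$. Applying (5) with $b=\|\mathbf u\|/(3R)$ gives

$$\psi(\lambda t)\le\frac V{9R^2}(\cosh y-1)\le\frac v{\lambda^2R^2}(e^y-1-y)=\frac v{\lambda^2R^2}(x-y).$$

Also $3t\xi/8=vxy/(\lambda^2R^2)$. Since $x-y-xy=\Gamma(x)$, we obtain (4). ■

### 6.4 Proof of Proposition 4.3

In both examples, $N=128$, $\xi=1/2$ and $[A,B]=[0,1]$, so that $N\xi^2=32\max\{A^2,B^2\}$. Let $p_1,p_2,\dots$ be independent Poisson variables of mean one.

(i) Take $K=1$, $\mathbf z=p_1/\lambda$ and $\mathcal F=\{f\}$ with $f(x)=\min\{\lambda|x|,1\}$. Then $R=1/\lambda$, $V=1/\lambda^2$ and $\mathrm Ef=1-e^{-1}>1/2$. All $N$ sample points vanish with probability $e^{-128}$, so $\Pr\{\Delta_N>\xi\}\ge e^{-128}$ for every $\lambda$. The printed bound is $2\exp\{8\Gamma(x)/x\}$ with $x=\lambda^2/16$, and this tends to zero as $\lambda\to\infty$.

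(ii) Take $\mathbf z=K^{-2/3}(p_1,\dots,p_K)$. Let $\mathcal F$ consist of all $[0,1]$-valued functions that are $1$-Lipschitz for $\|\cdot\|_1$. Divide $[0,1]^{256}$ into cubes of side $1/17$. For each cube containing the vector of sample values of some $f\in\mathcal F$, choose one such $f$. This shows that $\mathcal N_{1/16}\le17^{256}$ for every $K$.

Here $M=\infty$ and $\tau(t)=NK^{1/3}(e^{tK^{-2/3}}-1)$ is unbounded, so the hypotheses hold. For each $s>0$, we have $\tau^{-1}(s)\to\infty$ as $K\to\infty$. The claimed bound therefore tends to zero.

On the other hand, for each sample, the function

$$f(\mathbf x)=\max\Big\{0,\;1-\min_{n\le N}\|\mathbf x-\mathbf z_n\|_1\Big\}$$

belongs to $\mathcal F$ and has $\mathrm E_Nf=1$. The mean of $\int f\,dP$ over the sample is at most $N\Pr\{\|\mathbf z-\mathbf z'\|_1<1\}$. This tends to zero, because $K^{-1/3}\|\mathbf z-\mathbf z'\|_1\to\mathrm E|p_1-p_2|>0$ in probability by the law of large numbers. Hence $\Pr\{\Delta_N>1/2\}\to1$. ■

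## 7 Conclusion

The risk bound for ID samples follows from one estimate on the distance between two independent observations, which in turn follows from the convexity of $q\mapsto\cosh\sqrt q$. Symmetrization and Cauchy–Schwarz turn that estimate into a uniform deviation inequality. One choice of its parameter gives the main theorem of Zhang and Tao with better constants and fewer hypotheses. Another gives the corrected bound for bounded jumps.
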